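# Home Field Advantage from Home-Minus-Away Data: The Identified Set for a Difference of Two Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Cai, Hu and Shen (2025) study home field advantage by learning a causal graph from the difference between home and away match statistics. We determine what such a series reveals about the two mechanisms behind it. We take them to be independent stationary Gaussian structural autoregressions with acyclic instantaneous effects and equal noise variances, so that either would be identifiable if observed alone.

For at least two variables and a finite but unrestricted lag order, we find the exact closure of the identified set under uniform convergence of the coefficients. It is described by an upper bound on the noise level and a finite list of values for the ratio of the two characteristic polynomials. All effects between distinct variables, at both venues and at any finite set of lags, can be prescribed freely without changing the law of the data. With a known lag order, the identified set is generically finite. We also give a version for time-varying autoregressions, in which the law is matched exactly and the prescribed coefficients approximately.

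The proof characterizes the sums of two autoregressive spectra. In even dimension, every stable and invertible Gaussian vector ARMA process is, in law, the sum of two independent finite-order autoregressions. This fails in every odd dimension.

## 1 Introduction

Home field advantage is a contrast between two causal systems, one governing a team's home matches and one governing its away matches. Qi et al. (2025) look for its sources with DYNAMO, a kernel-weighted method for learning time-varying causal graphs. Their input is a single series: the minute-by-minute average over home matches minus the average over away matches. Their identifiability theorem concerns the graph of this series and works through its stationary approximation at each time. Their conclusions about football concern the two venues. We ask how far identifiability extends from the series to the venues.

The answer is not evident. When the lag order is known, the autocovariances of the difference generically determine both mechanisms up to finitely many choices. When it is unknown, a competing explanation must still reproduce the law exactly with finitely many lags. For one variable this leaves only finitely many candidates. We show that with two or more variables almost nothing is excluded.

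*Literature on sums of time series:* Granger and Morris (1976) showed that sums of independent ARMA processes are ARMA. They also asked when a given model can be realized as a sum of simpler ones, and treated scalar cases of low order. Lütkepohl (1984) gave the forward result for vector processes. We know of no earlier characterization of the sums of two vector autoregressions. Unrestricted lags are known to cause near equivalence that defeats inference on long-run quantities (Sims, 1972; Faust, 1999). Our equivalences are exact and concern short-run effects.

*Literature on causal discovery:* Equal noise variances identify a Gaussian directed acyclic graph (DAG) and its weights (Peters and Bühlmann, 2014). Aggregation can destroy conditional independence (Chu et al., 2003) and Granger non-causality (Forni and Lippi, 1997). Luo, Sun and Zhang (2026) single out linear aggregation of affine mechanisms as the recoverable case for bulk data. Our setting is linear in both respects, but the two summands may have different dynamics. We compute the identified set for every observed law, including laws that a single autoregression fits perfectly.

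*Our methodological contributions:* Theorem 1 gives a necessary and sufficient condition for a rational spectrum to be a sum of two autoregressive spectra. Theorem 2 and Corollary 2 describe the identified set, and Theorem 3 treats time-varying coefficients.

The proofs borrow two ideas. One is strong approximation for the special linear group through elementary matrices (see Platonov and Rapinchuk, 1994). The other is Nash's (1954) method of removing a positive definite deficit by successive rank-one oscillations. Corollary 1 resembles theorems that write a matrix over a ring as a sum of two or three units (Henriksen, 1974), which involve no positivity.

*Main findings and impact:* In our model, without a bound on the lag order, no test about cross-variable effects at finitely many lags can have power above its size. The loss is caused entirely by the subtraction. Keeping the home and away averages separate identifies both mechanisms.

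## 2 Motivating Example

Let XG denote expected goals and OF the opponent's fouls, both centered. Suppose that

$$\mathrm{XG}_t=\pm\sqrt3\,\big(\mathrm{OF}_{t-1}-\tfrac12\mathrm{XG}_{t-1}\big)+e_t,\qquad \mathrm{OF}_t=\tfrac12\mathrm{XG}_t+e'_t,$$

with the plus sign at home, the minus sign away, and independent standard normal noises. At both venues the instantaneous edge is XG → OF.

Since $\mathrm{XG}_t=e_t\pm\sqrt3e'_{t-1}$, each process is a moving average of order one. Both have covariance matrix $\left(\begin{smallmatrix}4&2\\2&2\end{smallmatrix}\right)$, and their lag-one autocovariances are opposite. The home-minus-away series therefore has exactly the law of

$$\mathrm{OF}_t=2e_t,\qquad \mathrm{XG}_t=\mathrm{OF}_t+2e'_t .$$

This is an identifiable equal-variance model whose only edge is OF → XG, the edge that Qi et al. interpret as referee bias. No goodness-of-fit test can reveal the reversal. The example is finely tuned, but we will see that every home-minus-away law in our model has alternative explanations of this kind.

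## 3 Method

### 3.1 Model

Index the home venue by $i=1$ and the away venue by $i=2$. We observe $x_t=x_t^{(1)}-x_t^{(2)}\in\mathbb R^d$, where

$$x^{(i)}_t=W_i^\top x^{(i)}_t+\sum_{j\ge1}A_{ij}^\top x^{(i)}_{t-j}+\sigma\epsilon^{(i)}_t,\qquad \sigma>0. \tag{1}$$

Averaging equally many independent matches at each venue only rescales $\sigma$. We omit intercepts, since unrestricted means carry no information about the other coefficients. Put $B_i(z)=I-W_i^\top-\sum_jA_{ij}^\top z^j$.

A matrix function is *stable* if it has real Taylor coefficients and is holomorphic and invertible on a neighborhood of the closed unit disc.

**Assumption 1 (Gaussian Noise).** The $\epsilon^{(i)}_t$ are independent standard normal vectors.

**Assumption 2 (Acyclicity and Stability).** Each $W_i$ is the weight matrix of a DAG, and each $B_i$ is a stable polynomial.

We call $\theta=(B_1,B_2,\sigma)$ a *pair*, and the larger of the two degrees its *order*. Until Section 4 the processes are stationary. The distance between two pairs is the largest absolute difference among their noise levels and all their coefficients.

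Let $\mathbb T$ be the unit circle. On $\mathbb T$, $F^*$ is the conjugate transpose. For a real rational $F$ this extends as $F^*(z)=F(1/z)^\top$. A *rational spectrum* is a real rational matrix function that is finite and Hermitian positive definite on $\mathbb T$. These are the spectra of stable, invertible vector ARMA processes with nonsingular innovations. A rational spectrum is *autoregressive* if its inverse is a Laurent polynomial.

We use the matrix Fejér–Riesz theorem (Rosenblatt, 1958). It states that a real Laurent polynomial matrix that is positive definite on $\mathbb T$ equals $C^*C$ for a stable polynomial $C$ of the same degree, unique up to a constant orthogonal left factor. By clearing denominators, every rational spectrum is $(C^*C)^{-1}$ for a stable rational $C$.

For a pair $\theta$, define

$$f_\theta=\sigma^2(B_1^*B_1)^{-1}+\sigma^2(B_2^*B_2)^{-1},\qquad \rho_\theta=\frac{\det B_1}{\det B_2}.$$

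Two pairs give the same law of $\{x_t\}$ exactly when they have the same $f_\theta$. The *identified set* is $\mathcal I(f)=\{\theta:f_\theta=f\}$. Acyclicity gives $\rho_\theta(0)=1$.

### 3.2 The Role of the Lag Order

**Proposition 1 (Known Lag Order).** Let $\theta$ have order $L\ge1$, and suppose that $\det B_1\det B_2$ has $2dL$ distinct roots, as it does for almost all lag matrices. Then $\mathcal I(f_\theta)$ contains at most $\binom{2dL}{dL}$ pairs of order at most $L$.

When the difference is itself an autoregression, as linear DYNAMO assumes, a few extra lags already remove all information about the instantaneous graph.

**Proposition 2 (Arbitrary Instantaneous Graph).** Let $f$ be the spectrum of an autoregression of order $L$. For every acyclic $W$, the set $\mathcal I(f)$ contains a pair of order at most $L+d-1$ with $W_1=W_2=W$.

All proofs are given in Appendix A.

### 3.3 Sums of Two Autoregressions

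For $z_0\in\mathbb C\setminus\{0\}$, write $\operatorname{ord}_{z_0}$ for the order of vanishing, which is negative at a pole. Given a rational spectrum $f$, let $\mu(z_0)$ be the smallest order of an entry of $f$. Let $\delta(z_0)$ be the largest pole order of a minor of $f$, or zero if $f$ has no pole there.

**Theorem 1 (Sums of Two Autoregressions).** Let $f$ be a $d\times d$ rational spectrum and $r$ a scalar rational spectrum. There are autoregressive spectra $f_1,f_2$ with

$$f_1+f_2=f,\qquad \det f_2/\det f_1=r$$

if and only if, at every $z_0\neq0$:

(a) $|\operatorname{ord}_{z_0}r|\le\delta(z_0)$;

(b) if $\mu(z_0)>0$, then $\operatorname{ord}_{z_0}\big(r-(-1)^d\big)\ge\mu(z_0)$.

The proof solves the problem near each singular point, where it is diagonal, and glues the local solutions with elementary matrices.

**Corollary 1 (Parity).** A rational spectrum $f$ is a sum of two autoregressive spectra if $d$ is even, or if $f$ does not equal the zero matrix at any $z_0\ne0$. For odd $d$, the spectrum $(1+z/2)(1+z^{-1}/2)I_d$ is not such a sum. For every $d\ge2$, three summands suffice.

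### 3.4 Theoretical Analysis of the Identified Set

Let $\mathcal R(f)$ be the set of stable scalar rational functions $\rho$ with $\rho(0)=1$ such that $r=\rho\rho^*$ satisfies (a) and (b). By (a), this set is finite. It contains $\rho_\theta$ for every $\theta\in\mathcal I(f)$. For $d=1$ the ratio determines the decomposition, so $\mathcal I(f)$ is finite.

**Theorem 2 (Closure of the Identified Set).** Let $d\ge2$ and let $f$ be a rational spectrum. Under Assumptions 1 and 2, a pair $\theta$ is a limit of members of $\mathcal I(f)$ if and only if

$$f_\theta\preceq f\ \text{ on }\mathbb T\qquad\text{and}\qquad \rho_\theta\in\mathcal R(f).$$

If in addition $f_\theta\prec f$ on $\mathbb T$, then for any $L$ the approximating pairs can be chosen to agree exactly with $\theta$ in $\sigma$, $W_1$, $W_2$ and the first $L$ lag matrices at both venues.

The inequality holds for any $B_1,B_2$ once $\sigma$ is small. The ratio $\rho_\theta$ is thus the only restriction on the coefficients. The proof fills the deficit $f-f_\theta$ with $d$ rank-one oscillations spread thinly over many lags. It then restores a finite lag order without changing the sum.

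**Corollary 2 (Identified Set for the First $L$ Lags).** Let $d\ge2$ and let $f$ be a rational spectrum. Take acyclic $W_1,W_2$ and arbitrary matrices $A_{ij}$ for $j\le L$, and let $B_1,B_2$ be the polynomials they define. These are the coefficients at lags $0,\dots,L$ of some member of $\mathcal I(f)$ if and only if

$$\det B_1/\det B_2\equiv\rho \pmod{z^{L+1}}\quad\text{for some }\rho\in\mathcal R(f).$$

In particular, if $\mathcal I(f)$ is nonempty, all of them can be chosen freely except the $L$ self-lag coefficients of one variable at one venue.

If $d$ is even, or if $f$ is autoregressive, then $1\in\mathcal R(f)$. The data are then also consistent with any mechanism that is identical at the two venues through lag $L$.

## 4 Time-Varying Home Field Advantage

We now let the observed series follow the linear time-varying model of Qi et al. For $t\in\mathbb Z$, let $\tau_t$ be $t/T$ clipped to $[0,1]$. A *path* is a continuous family $B(\tau)$ of stable polynomials of bounded degree, each of the form $I-W^\top-\sum_jA_j^\top z^j$ with $W$ acyclic.

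**Theorem 3 (Time-Varying Mechanisms).** Let $d\ge2$. Let $\{x_t\}$ be the Gaussian autoregression with coefficients $B(\tau_t)$ and noise level $\sigma$, where $B$ is a path. Let $B_1,B_2$ be any paths with $\det B_1(\tau)=\det B_2(\tau)$ for all $\tau$.

For every sufficiently small $\sigma'>0$ and every $\varepsilon>0$, there is an $L'$ such that the following holds for all large $T$. The series $\{x_t\}$ has exactly the law of the difference of two independent Gaussian time-varying structural autoregressions of order at most $L'$ with acyclic instantaneous effects. At every $t$, their coefficients are within $\varepsilon$ of those of $B_1(\tau_t)$ and $B_2(\tau_t)$, and their noise standard deviations are within $\varepsilon$ of $\sigma'$.

The determinant condition holds, for example, when the two targets have the same self-lags and neither has a feedback loop among distinct variables. Any such account of how the home and away mechanisms evolve is therefore compatible, to any entrywise tolerance, with any fitted path. Unlike Theorem 2, this result matches the leading coefficients and the equality of variances only approximately.

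## 5 Conclusion

For stationary Gaussian mechanisms with at least two variables and unrestricted finite order, a home-minus-away series constrains only $L$ functions of the coefficients at lags $0,\dots,L$. None of the cross-variable effects is restricted. An extension of DYNAMO's guarantees to the venue mechanisms therefore needs further assumptions, such as an exact lag bound, or access to the two series separately.

Our results have limits. The alternatives in Theorems 2 and 3 have many lag coefficients that are individually small but not jointly negligible. Outside Proposition 2 we give no bound on their number, and the order at which the finiteness in Proposition 1 breaks down remains open. For non-Gaussian noise, our constructions match second moments only, and higher moments may carry more information.

## Appendix A: Technical Proofs

An *elementary matrix* $E_{jk}(u)$ is the identity with $u$ added in position $(j,k)$, where $j\ne k$. A function on a torus is *real* if conjugating its arguments conjugates its value, or equivalently if its Fourier coefficients are real. We write $|F|_{\max}$ for the largest absolute entry among the Taylor coefficients of $F$.

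### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** Each of the $2dL$ roots is a pole of exactly one summand, hence of $f=f_\theta$. Consider any pair of order at most $L$ in $\mathcal I(f)$. Its two determinants have degree at most $dL$, so they split these roots into disjoint sets of size $dL$. Both lag-$L$ matrices are then invertible, and both summands vanish at $0$ and $\infty$.

Each summand is therefore the sum of the principal parts of $f$ at its own roots and their reciprocals. There are at most $\binom{2dL}{dL}$ splittings. A summand determines its reduced-form autoregression and its innovation covariance. That covariance determines $W_i$ and $\sigma$ (Peters and Bühlmann, 2014, Theorem 1), and hence $B_i$. ∎

**Proposition 2.** Write $f=(C^*C)^{-1}$ with $C$ a stable polynomial of degree $L$, and put $K=I-W^\top$. Let $\lambda_1\le\dots\le\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and orthonormal eigenvectors of

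$$R=\tfrac12KC(0)^{-1}C(0)^{-\top}K^\top .$$

Set $\sigma^2=\lambda_1$ and $N=\sum_{j\ge2}(\lambda_j/\lambda_1-1)^{1/2}u_ju_{j-1}^\top$. Then $N^d=0$ and $R=\sigma^2(I+NN^\top)$. The functions

$$B_{1,2}(z)=(I\pm Nz)^{-1}KC(0)^{-1}C(z)$$

are stable polynomials of degree at most $L+d-1$ with constant term $K$. Since $\sum_\pm(I\pm Nz)(I\pm Nz)^*=2(I+NN^\top)$, their spectra sum to $f$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

We use a standard parametrization of parallel sums (cf. Anderson and Duffin, 1969). For invertible $P$, put $X=Pf$ and

$$g_1(P)=f^{-1}+P=(I+X)f^{-1},\qquad g_2(P)=f^{-1}+f^{-1}P^{-1}f^{-1}=(I+X^{-1})f^{-1}. \tag{2}$$

If $P\succ0$ on $\mathbb T$, both matrices are positive definite there, and

$$g_1^{-1}+g_2^{-1}=f,\qquad \det g_1/\det g_2=\det P\det f. \tag{3}$$

Conversely, every positive definite solution of $g_1^{-1}+g_2^{-1}=f$ arises from $P=g_1-f^{-1}\succ0$.

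**Necessity.** The $g_i=f_i^{-1}$ are holomorphic at $z_0$, and

$$r=\det(g_1f-I),\qquad 1/r=\det(g_2f-I).$$

By the Cauchy–Binet formula, each determinant is a combination of $1$ and the minors of $f$ with holomorphic coefficients. This gives (a). If $\mu(z_0)>0$, then $g_1f=O((z-z_0)^{\mu(z_0)})$, which gives (b).

**Sufficiency, Step 1: local solutions.** Fix $z_0\neq 0$ and write $s=z-z_0$. The local Smith form is

$$f=G\operatorname{diag}(s^{m_1},\dots,s^{m_d})F,\qquad m_1\le\dots\le m_d,$$

with $G,F$ holomorphic and invertible near $z_0$. Here $\mu(z_0)=m_1$ and $\delta(z_0)=\sum_j\max(-m_j,0)$.

We choose meromorphic germs $\xi_j$ with product $r$ such that every $(1+\xi_j^{\pm1})s^{-m_j}$ is holomorphic.

- If $m_1>0$, take $\xi_1=(-1)^{d-1}r$ and $\xi_j=-1$ for $j>1$. This works by (b).
- If $m_1\le0$, take $\xi_j=-1$ whenever $m_j>0$. By (a), we can write $\operatorname{ord}_{z_0}r=\sum_{m_j\le0}k_j$ with integers $|k_j|\le -m_j$. Take $\xi_j=s^{k_j}$ for these $j$, and multiply $\xi_1$ by the nonvanishing holomorphic germ that makes the product equal to $r$.

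Put $P_{z_0}=F^{-1}\operatorname{diag}(\xi_j)Ff^{-1}$. By (2), both $g_i(P_{z_0})$ are holomorphic at $z_0$, and $\det P_{z_0}=r/\det f$. We make real choices at real points and conjugate choices at conjugate points.

**Step 2: gluing.** Let $P_0=\operatorname{diag}(r/\det f,1,\dots,1)$. Let $Z$ be the set of nonzero poles of $f^{\pm1}$ and $P_0^{\pm1}$. It is finite, avoids $\mathbb T$, and is closed under conjugation and inversion. For $z_0\in Z$, set

$$V_{z_0}=P_0^{-1}P_{z_0}\ \text{ if }|z_0|>1,\qquad V_{z_0}=I\ \text{ if }|z_0|<1.$$

Each $V_{z_0}$ has determinant one over the field of meromorphic germs, so it is a product of elementary matrices.

Treat each set $\{z_0,\bar z_0\}$ in turn. Replace the off-diagonal entry of each elementary factor by a real rational function whose finite poles lie in $Z$. By Hermite interpolation, we can make it agree with that entry to any given order at $z_0$ and $\bar z_0$, and vanish to that order on the rest of $Z$. Multiply all the resulting factors. We obtain a real rational $U$ with $\det U=1$ and no finite poles outside $Z$, which agrees with every $V_{z_0}$ to any desired order.

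Put $P=U^*P_0U$. It is positive definite on $\mathbb T$ and has determinant $r/\det f$. At $z_0\in Z$ with $|z_0|>1$, the factor $U^*(z)=U(1/z)^\top$ agrees with $I$ to high order. Hence $P^{\pm1}$ agrees with $P_{z_0}^{\pm1}$ to high order, and both $g_i(P)$ are holomorphic at $z_0$.

The symmetry $g_i(P)^*=g_i(P)$ covers the points of $Z$ inside the disc, and there are no other nonzero poles. So the $g_i(P)$ are Laurent polynomials, and (3) completes the proof. ∎

**Corollary 1.** In the first two cases, take $r=1$. The stated example has no nonzero poles, so (a) forces $r$ to be a positive constant, while (b) requires $r(-2)=-1$.

For $d\ge2$, the values of $f$ form a set of real dimension at most two, whereas the real symmetric matrices have dimension at least three. Choose a small constant $\Gamma\succ0$ that is not a value of $f$. Then $f-\Gamma$ is a rational spectrum that never equals the zero matrix, and $\Gamma$ is the third summand. ∎

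### A.3 Approximation by Exact Decompositions

**Lemma 1 (Triangular Near-Isometries).** Let $\mathsf E$ and $\mathsf E^{-1}$ be block lower triangular operators on $\ell^2(\mathbb Z;\mathbb R^d)$ with norms at most $1+\gamma$, where $\gamma\le1$. If the diagonal blocks of $\mathsf E$ are positive definite, every block row of $\mathsf E-I$ has norm at most $3\sqrt\gamma$.

*Proof.* The diagonal blocks of $\mathsf E^{-1}$ are $\mathsf E_{tt}^{-1}$, so the eigenvalues of $\mathsf E_{tt}$ lie in $[(1+\gamma)^{-1},1+\gamma]$. Also $\sum_s\mathsf E_{ts}\mathsf E_{ts}^\top\preceq(1+\gamma)^2I$. The squared norm of the row is therefore at most $\gamma^2+(1+\gamma)^2-(1+\gamma)^{-2}\le6\gamma$. ∎

A stable function acts by convolution as a lower triangular operator with a lower triangular inverse. Its operator norm is its supremum norm on $\mathbb T$.

**Lemma 2 (One Oscillation).** Let $F=\Omega_1+\Omega_2+aa^*+\Delta$ with $\Omega_1,\Omega_2\succ0$ and $\Delta\succeq0$. Let $b$ satisfy

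$$b^*a=0,\qquad b^*(\Omega_2-\Omega_2F^{-1}\Omega_2)b=1,$$

and put $c=F^{-1}\Omega_2b$. For $|v|=1$, let $S_1=I+vac^*$ and $S_2=I+va(c-b)^*$. Then $|c^*a|<1$, $\det S_1=\det S_2=1+vc^*a$, and

$$F=S_1^{-1}\Omega_1S_1^{-*}+S_2^{-1}\Omega_2S_2^{-*}+S_1^{-1}\Delta S_1^{-*}.$$

*Proof.* We have $c^*\Omega_2b=c^*Fc=b^*\Omega_2b-1$ and $c\neq0$. Hence

$$|c^*a|^2<c^*(F-\Omega_2)c=1-(b-c)^*\Omega_2(b-c)\le1 .$$

The determinant formula follows from $b^*a=0$. Let $N=I+vab^*$, so that $S_2=N^{-1}S_1$. The terms containing $v$ or $\bar v$ in $S_1FS_1^*$ and $N\Omega_2N^*$ coincide, which leaves

$$S_1FS_1^*-N\Omega_2N^*=F-\Omega_2-aa^*=\Omega_1+\Delta .$$

Multiply by $S_1^{-1}$ on the left and by $S_1^{-*}$ on the right. ∎

**Lemma 3 (Approximation).** Let $d\ge2$ and $\rho\in\mathcal R(f)$, and let $\mathcal J$ be a compact metric space. Let $C_1^J,C_2^J$, $J\in\mathcal J$, be stable functions that are holomorphic on a common disc of radius greater than one and jointly continuous in $(z,J)$. Suppose that

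$$\sum_i(C_i^{J*}C_i^J)^{-1}\prec f\ \text{ on }\mathbb T,\qquad \det C_1^J/\det C_2^J=\rho .$$

For every $\eta>0$ there are stable polynomials $D_i^J$, of bounded degree and continuous in $J$, such that

$$\sum_i(D_i^{J*}D_i^J)^{-1}=f,\qquad \det D_1^J/\det D_2^J=\rho,\qquad |D_i^J-C_i^J|_{\max}\le\eta .$$

*Proof.* We suppress $J$. All objects are continuous in $J$, and all estimates are uniform in it.

**Step 1: filling the deficit.** Start with $\Omega_i=(C_i^*C_i)^{-1}$ and the invertible matrix $H=(f-\Omega_1-\Omega_2)^{1/2}$. For $k=1,\dots,d$, apply Lemma 2 with $F=f(z)$, a new variable $v_k\in\mathbb T$, and

$$a=He_k,\qquad \Delta=\sum_{j>k}He_je_j^*H^*,$$

where the $e_j$ are the coordinate vectors. Take $b$ to be a positive multiple of $H^{-*}e_{k'}$ for a fixed $k'\ne k$, which uses $d\ge2$. It can be normalized as required because $F\succ\Omega_2$. Then replace $\Omega_i$ by $S_i^{-1}\Omega_iS_i^{-*}$ and $H$ by $S_1^{-1}H$.

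After $d$ steps we have

$$\hat C_i=C_i\,(I+v_1M_{i1})\cdots(I+v_dM_{id}),$$

where $M_{ik}$ is a continuous real function of $(z,v_1,\dots,v_{k-1})$. Everywhere on $\mathbb T^{d+1}$,

$$\sum_i(\hat C_i^*\hat C_i)^{-1}=f,\qquad \det\hat C_1/\det\hat C_2=\rho. \tag{4}$$

By compactness, $\hat C_i^{\pm1}$ is bounded and $\operatorname{Re}\det(I+v_kM_{ik})$ is bounded below by a positive constant. The constants in $O(\cdot)$ below depend only on this step.

**Step 2: spreading the oscillations over many lags.** Fix a small $\gamma>0$. Approximate each $M_{ik}$ within $\gamma$ by a Fejér mean $M'_{ik}$ of degree at most $n$ in each variable. Let $\tilde C_i$ be the corresponding product, so that $\tilde C_i=\hat C_i+O(\gamma)$ on the torus. In both products, substitute

$$v_k=w^{(n+1)^{k-1}},\qquad w=z^{n+1}\beta(z)^m,\qquad \beta(z)=\frac{2z-1}{2-z}.$$

We have $|w|=1$ on $\mathbb T$, so (4) still holds. Every monomial of $v_kM'_{ik}$ has the form $z^jw^l$ with $|j|\le n$ and $l\ge1$. It is thus holomorphic near the closed disc and vanishes at $0$. The real part of $\det(I+v_kM'_{ik})$ is positive on $\mathbb T$, hence on the disc. So $\tilde C_i$ is stable and $\tilde C_i(0)=C_i(0)$.

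The argument $\varphi(\omega)$ of $\beta$ at angle $\omega$ has $\varphi'=3/(5-4\cos\omega)$, so $\varphi''$ vanishes only at $0$ and $\pi$. Van der Corput's lemma bounds an oscillatory integral over an interval by $8\lambda^{-1/2}$ when the second derivative of the phase has modulus at least $\lambda$ (Stein, 1993, Chapter VIII). Applying it outside small neighborhoods of $0$ and $\pi$ gives $|\beta^m|_{\max}\to0$.

Now $\tilde C_i-C_i$ is a finite sum of terms $\beta^{ml}h_l$ with $l\ge1$. The $h_l$ do not depend on $m$ and have absolutely summable coefficients. We fix $m$ so large that $|\tilde C_i-C_i|_{\max}\le\gamma$.

**Step 3: restoring a finite order.** Theorem 1 provides a rational $P\succ0$ for which both $g_i(P)$ are Laurent polynomials and $\det P=\rho\rho^*/\det f$. By (3) and (4), $\hat C_i^*\hat C_i=g_i(\hat P)$ for a continuous real $\hat P\succ0$ on $\mathbb T$ with the same determinant.

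Write $P=Q^*\Lambda Q$ and $\hat P=\hat Q^*\hat\Lambda\hat Q$, with $Q,\hat Q$ unit upper triangular and $\Lambda,\hat\Lambda$ positive diagonal. Then

$$\hat P=V^*PV,\qquad V=Q^{-1}\Lambda^{-1/2}\hat\Lambda^{1/2}\hat Q .$$

The matrix $V$ is a product of elementary matrices with continuous real entries. This is clear for the triangular factors. The diagonal factor has determinant one, so it is handled by Whitehead's identity

$$\operatorname{diag}(u,u^{-1})=E_{12}(u)E_{21}(-u^{-1})E_{12}(u-1)E_{21}(1)E_{12}(-1).$$

Choose a real polynomial $q_0$, without zeros on $\mathbb T$, that clears the denominators of $f^{-1}$, $P$ and $P^{-1}$. Put $q=(q_0q_0^*)^3$. In each elementary factor of $V$, replace the off-diagonal entry $u$ by $q$ times a Fejér mean of $u/q$. The product $U$ is as close to $V$ as we wish. Moreover $U$, $U^{-1}$ and their adjoints are Laurent polynomials congruent to $I$ modulo $q$.

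By (2), each $g_i(U^*PU)-g_i(P)$ is a Laurent polynomial. So is $g_i(U^*PU)$, and we may take it within $\gamma$ of $\hat C_i^*\hat C_i$. Let $D_i$ be its Fejér–Riesz factor, normalized by $D_i(0)C_i(0)^{-1}\succ0$.

Equation (3) gives the required sum. The stable function $\det D_1/\det D_2$ has the same modulus as $\rho$ on $\mathbb T$ and the same sign at $0$, so it equals $\rho$. The $D_i$ are continuous in $J$: they are bounded and have bounded degree, and any limit point is again the unique normalized stable factor, by the argument principle.

**Step 4: comparing coefficients.** The stable function $E=D_i\tilde C_i^{-1}$ satisfies $E^*E=I+O(\gamma)$ on $\mathbb T$ and $E(0)\succ0$. Lemma 1 gives

$$|D_i-\tilde C_i|_{\max}=|(E-I)\tilde C_i|_{\max}=O(\sqrt\gamma).$$

Together with Step 2, this proves the lemma when $\gamma$ is small enough. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

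**Necessity.** Suppose that $\theta_n\in\mathcal I(f)$ and $\theta_n\to\theta$. The polynomials converge locally uniformly in the open disc. Since $\mathcal R(f)$ is finite, $\rho_\theta\in\mathcal R(f)$.

Write $f=(C^*C)^{-1}$ with $C$ stable. For each $\theta_n$, the $d\times2d$ function $\sigma C\,[B_1^{-1},B_2^{-1}]$ has norm one on $\mathbb T$, hence at most one in the disc. This bound passes to the limit $\theta$, and then to $\mathbb T$ by continuity. It says that $f_\theta\preceq f$.

**Sufficiency.** After decreasing $\sigma$ slightly, we may assume that $f_\theta\prec f$. Put $C_i=B_i/\sigma$. The following argument uses only that the $C_i$ are stable, and not that they are polynomials.

Let $\mathcal V$ be the space of pairs $J=(J_1,J_2)$ of real matrix polynomials of degree at most $L$ with $\operatorname{tr}J_1=\operatorname{tr}J_2$. Let $\mathcal J$ be its closed ball of radius $\kappa$, and set $C_i^J=e^{J_i}C_i$. For small $\kappa$, Lemma 3 applies and gives $D_i^J$.

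In the finite-dimensional algebra of matrix polynomials modulo $z^{L+1}$, we have $D_i^JC_i^{-1}=e^{J_i}+O(\eta)$. For small $\kappa$ and $\eta$, we can therefore define the continuous map

$$\Phi(J)=\big(\log(D_1^JC_1^{-1}),\ \log(D_2^JC_2^{-1})\big)$$

in that algebra. The two arguments have equal determinants, so $\Phi(J)\in\mathcal V$.

For $\eta$ small enough, $J\mapsto J-\Phi(J)$ maps $\mathcal J$ into itself. Brouwer's fixed point theorem gives a $J$ with $\Phi(J)=0$, that is, $D_i^J\equiv C_i$ modulo $z^{L+1}$. Then $(\sigma D_1^J,\sigma D_2^J,\sigma)$ belongs to $\mathcal I(f)$, agrees with $\theta$ through lag $L$, and lies within $O(\kappa+\eta)$ of $\theta$. ∎

**Corollary 2.** Necessity follows from Theorem 1. For sufficiency, let $\Lambda_i$ be the degree-$L$ Taylor polynomial of $\log(B_i(0)^{-1}B_i(z))$. The function $h=\log\rho-\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2$ is divisible by $z^{L+1}$. Hence

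$$e^{h/d}B_1(0)e^{\Lambda_1}\qquad\text{and}\qquad B_2(0)e^{\Lambda_2}$$

are stable, have the prescribed coefficients through lag $L$, and have determinant ratio $\rho$. Apply the preceding argument to them with a small $\sigma$.

For the last claim, all principal minors of $I-W_1$ equal one. The coefficient of $z^j$ in $\det B_1$ is therefore $-(A_{1j})_{11}$ plus terms that involve no $(A_{1l})_{11}$ with $l\ge j$. We can solve the congruence for these $L$ entries in turn. ∎

### A.5 Proof of Theorem 3

Put $C(\tau)=B(\tau)/\sigma$. Apply Lemma 3 with

$$f=I,\qquad \rho=1,\qquad \mathcal J=[0,1],\qquad C_i^\tau=B_i(\tau)C(\tau)^{-1}/\sigma' .$$

Its hypotheses hold for small $\sigma'$, and in Step 3 we may take $P=I$. We obtain

$$D_1^*D_1=I+U^*U,\qquad D_2^*D_2=I+U^{-1}U^{-*},\qquad |D_iC-B_i/\sigma'|_{\max}=O(\eta).$$

Here $U$ is a product of elementary matrices whose entries are Laurent polynomials, continuous in $\tau$.

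Consider families $F(\tau,z)=\sum_jF_j(\tau)z^j$ with continuous real coefficients and $\sum_j\sup_\tau\|F_j(\tau)\|<\infty$. Let $\operatorname{Op}(F)$ be the operator with block $F_j(\tau_t)$ in position $(t,t-j)$. Uniform continuity and dominated convergence give, as $T\to\infty$,

$$\|\operatorname{Op}(F)\operatorname{Op}(G)-\operatorname{Op}(FG)\|\to0,\qquad \|\operatorname{Op}(F)^\top-\operatorname{Op}(F^*)\|\to0. \tag{5}$$

The coefficients of $C^{-1}$ and $D_i^{-1}$ decay geometrically, uniformly in $\tau$. By (5) and a Neumann series, $\mathsf C=\operatorname{Op}(C)$ and $\operatorname{Op}(D_i)$ have uniformly bounded lower triangular inverses for large $T$. The observed series is $x=\mathsf C^{-1}\epsilon$.

Apply $\operatorname{Op}$ to each elementary factor of $U$, and call the product $\mathsf U$. Each factor is inverted by changing the sign of its off-diagonal entry. So $\mathsf U$ and $\mathsf U^{-1}$ are banded, with widths independent of $T$. The banded operators

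$$\mathsf G_1=I+\mathsf U^\top\mathsf U,\qquad \mathsf G_2=I+\mathsf U^{-1}\mathsf U^{-\top}$$

satisfy $\mathsf G_1^{-1}+\mathsf G_2^{-1}=I$ exactly.

Every positive invertible operator on $\ell^2(\mathbb Z;\mathbb R^d)$ factors as $\mathsf D^\top\mathsf D$ with $\mathsf D^{\pm1}$ bounded and block lower triangular (Arveson, 1975). Factor $\mathsf G_i$ in this way. Since $\mathsf D_i=\mathsf D_i^{-\top}\mathsf G_i$, the factor has no more subdiagonals than $\mathsf G_i$.

For independent standard Gaussian sequences $\epsilon^{(i)}$, the processes

$$x^{(i)}=(\mathsf D_i\mathsf C)^{-1}\epsilon^{(i)}$$

are therefore autoregressions of bounded order. Their covariance operators sum to $\mathsf C^{-1}\mathsf C^{-\top}$, so their difference has the law of $x$.

By (5), $\mathsf E_i=\mathsf D_i\operatorname{Op}(D_i)^{-1}$ satisfies $\|\mathsf E_i^\top\mathsf E_i-I\|\to0$. Multiply $\mathsf D_i$ on the left by a block diagonal orthogonal operator to make the diagonal blocks of $\mathsf E_i$ positive definite. Lemma 1 and (5) then show that row $t$ of $\mathsf D_i\mathsf C$ is entrywise within $O(\eta)+o(1)$ of the coefficients of $B_i(\tau_t)/\sigma'$, uniformly in $t$.

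Finally, by Gram–Schmidt, an orthogonal matrix within $O(\eta)+o(1)$ of the identity makes the lag-zero block triangular in a topological order of $W_i(\tau_t)$. Apply it to the equations at time $t$, and divide each equation by its diagonal entry. This gives the required structural form once $\eta$ is small and $T$ is large. ∎
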